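# A SHORT REGRET ANALYSIS FOR RANDOM WALK 2-ARMED BANDITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cesari, Colomboni, Paravalos and Singal consider a bandit in which one arm pays the position of a simple random walk and the other pays zero. They show that their policy, Shivgorithm, has expected regret $\widetilde O(T^{5/6})$ against an oracle that picks the better arm in every round. This note gives a one-page proof of their theorem. For the same policy and the same tuning, the proof yields the stronger bound $O(\sqrt T\ln^2 T)$, which is optimal up to the logarithmic factor. The argument spreads the cost of each probe over the rounds until the next one, and then bounds each round separately.

## 1 Setting

We use the model of [1]. Let $X_t:=\xi_1+\dots+\xi_t$, where the $\xi_i$ are independent uniform signs, and let $\mathcal F_t:=\sigma(\xi_1,\dots,\xi_t)$. Write $x_+:=\max\{x,0\}$ and $x_-:=\max\{-x,0\}$.

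**Online Protocol.** In each round $t=1,\dots,T$, the learner either *probes*, earning $X_t$, or *waits*, earning $0$. The indicators of these choices are $I_t^{\rm probe}$ and $I_t^{\rm wait}$.

**Information Structure.** Only a probe reveals $X_t$. Each choice is based on the values revealed in earlier rounds.

**Oracle and regret.** The oracle earns $(X_t)_+$ in round $t$. Relative to it, a probe costs $(X_t)_-$ and a wait costs $(X_t)_+$. The regret is therefore

$$R_T=\underbrace{\sum_{t=1}^T I_t^{\rm probe}(X_t)_-}_{R_{\rm probe}}+\underbrace{\sum_{t=1}^T I_t^{\rm wait}(X_t)_+}_{R_{\rm wait}}.$$

## 2 Challenges

The hard term is $R_{\rm probe}$, because the probe times depend on the walk. The proof in [1], the only earlier one we know, groups the probes into negative regions of the walk and counts both the regions and the probes in each. It has ten auxiliary lemmas, involving the reflection principle, truncated return times, a Green's function and an optimized depth cutoff. The proof below needs none of these tools and uses no lemma of [1].

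Spreading the cost of a pull over the following rounds is a known technique. Chen, Golrezaei and Bouneffouf [2] call it *distributed regret*. They combine it with a high-probability event to analyze bounded autoregressive bandits, and our proof follows the same outline. Earlier, Slivkins and Upfal [4] studied arms whose means follow bounded random walks. To our recollection, their state-informed analysis already uses both quadratic waiting times and this kind of spreading. The split of $R_T$ above and the use of Hoeffding's inequality during a wait come from [1].

What this note adds is the application to the unbounded walk. A single event per round makes waiting free and also bounds that round's share of the probe cost by a function of $X_t$ alone. The policy then drops out of the calculation.

We use two standard estimates. For $n\ge1$ and $a\ge0$,

$$\mathbb P(|X_n|\ge a)\le 2e^{-a^2/(2n)},\qquad\qquad \max_{x\in\mathbb Z}\mathbb P(X_n=x)\le \frac1{\sqrt n}.$$

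The first is Hoeffding's inequality [3]. The second is the central binomial bound, whose short proof is recalled in the Appendix.

## 3 Algorithm

Fix $\varepsilon\in(0,1)$, and for integers $d\ge0$ set

$$L:=\ln(2/\varepsilon),\qquad g(d):=\max\left\{1,\left\lfloor \frac{d^2}{2L}\right\rfloor\right\}.$$

> **Algorithm Shivgorithm** [1]
>
> 1. Probe in round $1$.
> 2. After a probe in round $s$, probe next in round $s+g((X_s)_-)$, and wait in between.
> 3. Stop after round $T$.

The pseudocode in [1] may compute a delay of $0$. It then probes in the following round, which accounts for the maximum in $g$.

The only property of the positive integers $g(d)$ that we need is

$$g(d)-1\;\le\;\frac{d^2}{2L}\;\le\;2g(d). \tag{1}$$

The analysis in [1] spaces the probes by $1+\lfloor d^2/(2L)\rfloor$ instead. That spacing also satisfies (1), so both conventions are covered.

**Theorem 3.1.** *For every $T\in\mathbb N$ and $\varepsilon\in(0,1)$, Shivgorithm satisfies*

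$$\mathbb E[R_T]\le 24L\bigl(1+2\ln(T+1)\bigr)\sqrt T+\sqrt T+2\varepsilon T^2 .$$

*In particular, the choice $\varepsilon_T=\min\{1/2,T^{-5/3}\}$ gives $\mathbb E[R_T]=O(\sqrt T\ln^2T)$, and hence the bound $\widetilde O(T^{5/6})$ of [1, Theorem 3.1].*

### 3.1 Regret Decomposition

For $1\le t\le T$, let $\sigma_t$ be the last probe time in $\{1,\dots,t\}$. Let $D_t:=(X_{\sigma_t})_-$ be the depth seen at that probe.

**Lemma 3.2.** *On every path,*

$$R_{\rm probe}\le D_T+\sum_{t=1}^T\frac{D_t}{g(D_t)}.$$

*Proof.* A probe at time $s<\sigma_T$ costs $D_s$. Exactly $g(D_s)$ rounds $t\le T$ have $\sigma_t=s$, and each contributes $D_s/g(D_s)$ to the sum. The final probe costs $D_T$. $\square$

### 3.2 Upper Bound

At each probe, the algorithm already knows when the next one will be. Thus, for $1\le s\le t\le T$,

$$\{\sigma_t=s\}=\{I_s^{\rm probe}=1,\ \ t-s\le g(D_s)-1\}\in\mathcal F_s. \tag{2}$$

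Define the bad event for round $t$ by $B_t:=\{|X_t-X_{\sigma_t}|>D_t\}$.

**Lemma 3.3.** *For every $t\le T$, we have $\mathbb P(B_t)\le\varepsilon$.*

*Proof.* The event $B_t$ cannot occur if $\sigma_t=t$. Fix $s<t$. On the $\mathcal F_s$-measurable event $\{\sigma_t=s\}$ we have $D_t=D_s$, and (1) and (2) give $D_s^2\ge 2L(t-s)$. The increment $X_t-X_s$ is independent of $\mathcal F_s$. Hence, on this event, Hoeffding's inequality gives

$$\mathbb P(B_t\mid\mathcal F_s)\le 2\exp\left(-\frac{D_s^2}{2(t-s)}\right)\le 2e^{-L}=\varepsilon .$$

Integrate over $\{\sigma_t=s\}$ and sum over $s$. $\square$

If $D_t\ge1$, then $X_{\sigma_t}=-D_t$. Therefore

$$-2D_t\le X_t\le0\qquad\text{on } B_t^c\cap\{D_t\ge1\}. \tag{3}$$

The right inequality will control the wait regret, and the left one the probe regret.

#### Bounding the wait regret

**Proposition 3.4.** $\mathbb E[R_{\rm wait}]\le\varepsilon T^2$.

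*Proof.* Since $g(0)=1$, the algorithm waits in round $t$ only if $D_t\ge1$. By (3), such a wait costs nothing outside $B_t$. On $B_t$ it costs at most $T$. Apply Lemma 3.3 and sum over $t$. $\square$

#### Bounding the probe regret

**Proposition 3.5.** $\mathbb E[R_{\rm probe}]\le 24L\bigl(1+2\ln(T+1)\bigr)\sqrt T+\sqrt T+\varepsilon T^2$.

*Proof.* On $B_t^c\cap\{D_t\ge1\}$, (1) gives $D_t/g(D_t)\le 4L/D_t$, and (3) gives $1+|X_t|\le3D_t$. The ratio $D_t/g(D_t)$ vanishes when $D_t=0$ and never exceeds $T$. So on every path,

$$\frac{D_t}{g(D_t)}\le\frac{12L}{1+|X_t|}+T\,\mathbb I\{B_t\}. \tag{4}$$

By the central binomial bound,

$$\sum_{t=1}^T\mathbb E\left[\frac1{1+|X_t|}\right]\le\sum_{t=1}^T\frac1{\sqrt t}\sum_{x=-T}^{T}\frac1{1+|x|}\le 2\sqrt T\,\bigl(1+2\ln(T+1)\bigr). \tag{5}$$

For the final probe, Jensen's inequality gives $|X_s|\le\mathbb E[\,|X_T|\mid\mathcal F_s]$ for $s\le T$. Since $\{\sigma_T=s\}\in\mathcal F_s$ by (2),

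$$\mathbb E[D_T]\le\sum_{s=1}^T\mathbb E\bigl[\mathbb I\{\sigma_T=s\}\,|X_s|\bigr]\le\mathbb E|X_T|\le\sqrt{\mathbb E[X_T^2]}=\sqrt T. \tag{6}$$

Insert (4) into Lemma 3.2, and take expectations using (5), (6) and Lemma 3.3. $\square$

*Proof of Theorem 3.1.* Adding the two propositions gives the first claim. For $T\ge2$ and $\varepsilon=\varepsilon_T=T^{-5/3}$, we have $L\le3\ln T$ and $2\varepsilon T^2=2T^{1/3}$. Hence $\mathbb E[R_T]=O(\sqrt T\ln^2T)$, which is $O(T^{5/6})$. $\square$

## 4 Conclusion

Outside an event of probability at most $\varepsilon$, round $t$ is charged at most $12L/(1+|X_t|)$. Summing these charges proves the theorem of [1] and lowers its exponent from $5/6$ to $1/2$.

No policy achieves a smaller exponent. As observed in [1, Section 2], either action loses $1/2$ in expectation right after a visit of the walk to $0$, and the expected number of visits is of order $\sqrt T$. We do not determine the optimal logarithmic factor.

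## 5 Appendix

### 5.1 Missing Details in Challenges

To prove the central binomial bound, let $m=\lceil n/2\rceil$. Then

$$\max_x\mathbb P(X_n=x)=2^{-n}\binom{n}{m}=4^{-m}\binom{2m}{m}=\prod_{j=1}^m\frac{2j-1}{2j}.$$

Since $(2j)^2\ge(2j-1)(2j+1)$, the square of this product is at most

$$\prod_{j=1}^m\frac{2j-1}{2j+1}=\frac1{2m+1}\le\frac1n. \qquad\square$$
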